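# A shallow quantum generative model that no rapidly mixing bounded-degree factor graph can approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy-based generative models are usually trained and queried by local Markov chains, so their usefulness depends on how fast those chains relax. We prove an unconditional quantum advantage in this setting. For every $\varepsilon>0$ we construct an $n$-qubit quantum generative model that is prepared by a two-dimensional circuit of depth depending only on $\varepsilon$, and whose parent Hamiltonian has gap 1. Its distribution has total variation distance $1-o(1)$ from every bounded-degree factor graph that has a local reversible sampler with relaxation time at most $n^{1/2-\varepsilon}$. The factor graph may have any number of hidden variables, any finite alphabets, any weights and any geometry. The same holds for ground states of bounded-degree stoquastic Hamiltonians with gap at least $n^{-1/2+\varepsilon}$. For gap at least $n^{-1/3+\varepsilon}$, it holds for all non-negative ground states of bounded-degree Hamiltonians. A construction with large alphabets shows that the exponent $1/2$ is optimal for this class of classical models.

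---

Boltzmann machines, Markov random fields and other factor graphs specify a distribution only up to normalization. To draw a sample, estimate a marginal or compute a likelihood gradient, one typically runs a local Markov chain to equilibrium. The cost is governed by the spectral gap of the chain.

Gao, Zhang and Duan [1] introduced a quantum generative model (QGM) with an analogous structure: the cost of their algorithm is governed by gaps of parent Hamiltonians. They showed that some QGMs have no polynomial-size factor graph representation. That result assumes that the polynomial hierarchy does not collapse, and it requires every probability to be matched to multiplicative error. It leaves a basic question open. If both models must be gapped, and error is measured statistically, can the quantum model express anything that the classical one cannot?

Here we answer this question without complexity assumptions. We give a QGM with gap 1 such that every bounded-degree factor graph with a constant statistical overlap with it needs nearly $\sqrt n$ sweeps of local reversible updates to relax. No number of hidden variables removes this cost, and the exponent is optimal. We also show that the advantage depends on the signs of the amplitudes, since it persists against gapped quantum ground states whose amplitudes are non-negative.

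Earlier unconditional separations restrict the classical side in other ways. Refs. [2,3] treat models with a sequential structure, such as hidden Markov models, and require the support or the distribution to be reproduced exactly. The separations between shallow circuits [4,5] were extended to input-free sampling in Refs. [6,7], against classical circuits of small depth and bounded fan-in. Our distribution uses the cat-state relation of Refs. [5,7] as a building block. A light-cone bound is not available in our setting, because a chain on an arbitrary graph can spread information to all $n$ visible variables in $O(\log n)$ sweeps.

On the Hamiltonian side, Hastings [8] and Lin et al. [9] bounded the entanglement that measurement can create in non-negative states. Intrinsic sign problems are known for certain topological phases [8,10], whereas our state is in the trivial phase. In the opposite direction, Crosson et al. [11] gave evidence that removing signs tends to enlarge gaps. Bravyi et al. [12] turned gapped Hamiltonians into gapped reversible Markov chains, with rates that depend on global amplitude ratios. Our results show that such chains cannot in general be made local with bounded degree, even approximately and with unlimited ancillas, without a polynomial loss of gap.

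The intuition is as follows. A model that relaxes quickly must be able to flip many of its visible bits by local moves. When all weights are non-negative, distant moves can be performed or omitted independently. They therefore randomize any phase to which they contribute additively. In the QGM certain global phases never take the value $-1$, because of the interference behind Mermin's inequality [13]. A classical model could try to use only moves that preserve these phases. We prevent this with an error-correcting code, which makes every local change of the measurement settings alter some phase.

We begin with the models. Following Ref. [1], a QGM is the state
$$|Q\rangle=M_1\otimes\cdots\otimes M_n|G\rangle ,$$
where $|G\rangle$ is the graph state of a graph $G$ and each $M_i$ is an invertible $2\times2$ matrix. Measuring in the computational basis gives a distribution $Q$. All qubits will be visible. We call the QGM *shallow* if all $M_i$ are unitary and $G$ has constant degree. A shallow QGM is prepared in constant depth. The rotated stabilizers of $|G\rangle$ give it a parent Hamiltonian of commuting local projectors with gap 1.

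A *factor graph of degree $k$* is a distribution $\mu\propto\prod_a f_a$, with $f_a\ge0$, in which each factor involves at most $k$ variables and each variable occurs in at most $k$ factors. It has $n$ visible binary variables. The hidden variables are finite in number and have finite alphabets, but are otherwise unrestricted.

A *local reversible sampler of degree $k$* is a collection of Markov kernels $P_\alpha$, each satisfying detailed balance for $\mu$. Each kernel reads and writes a set of at most $k$ variables, and each variable lies in at most $k$ such sets. Gibbs sampling, block Gibbs sampling and local Metropolis updates are examples. The *relaxation time* $\tau$ is the inverse spectral gap of $\sum_\alpha(1-P_\alpha)$ on the support of $\mu$. One unit of time is thus one sweep, in which every update is attempted once on average.

**Theorem 1.** *For every $\varepsilon\in(0,1/3)$ there are $\delta>0$ and an infinite family of shallow QGMs with the following properties. The graphs are local on the square lattice, with degree and number of qubits per lattice site depending only on $\varepsilon$. Let $Q$ be the distribution of a member with $n$ qubits, where $n$ is sufficiently large, and let $k\le n^\delta$. Suppose that $P$ is the visible marginal of a factor graph of degree $k$ that has a local reversible sampler of degree $k$ with $\tau\le n^{1/2-\varepsilon}$. Then*
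$$\|P-Q\|_{\rm TV}\ \ge\ 1-n^{-\delta}. \tag{1}$$
*The same holds for any mixture of at most $\exp(n^{1-\varepsilon})$ such marginals.*

Since $1-\|P-Q\|_{\rm TV}\ge\frac12e^{-D(Q\|P)}$, the Kullback–Leibler training loss of every such model is at least $\delta\ln n-\ln2$. The statement about mixtures covers multimodal models whose modes are each a rapidly relaxing factor graph.

Theorem 1 is a case of a statement about ground states. Consider a Hamiltonian $H=\sum_\alpha h_\alpha$ on finitely many finite-dimensional sites, $n$ of which are visible qubits. Write $|h|$ for the entrywise absolute value of $h$ in the computational basis. We say that $H$ has *degree $k$* if each term acts on at most $k$ sites, each site is acted on by at most $k$ terms, and $\big\||h_\alpha|\big\|\le k$ for all $\alpha$.

We call $H$ *stoquastic* if every $h_\alpha$ is real with non-positive off-diagonal entries. A stoquastic term of norm at most 1 has $\big\||h|\big\|\le3$ in any dimension. An arbitrary term of norm at most 1 has $\big\||h|\big\|=O(1)$ in bounded dimension.

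**Theorem 2.** *The QGMs and the constant $\delta$ of Theorem 1 can be chosen so that the following also holds. Let $H$ have degree $k\le2n^\delta$ and a unique ground state $\psi$, and let $P$ be the distribution of its visible qubits in the computational basis. Then Eq. (1) holds in each of these cases:*

*(a) $H$ is stoquastic and its gap is at least $n^{-1/2+\varepsilon}$;*

*(b) $\psi$ has non-negative amplitudes and the gap is at least $n^{-1/3+\varepsilon}$.*

*It also holds for any mixture of at most $\exp(n^{1-\varepsilon})$ such distributions.*

**Proof of Theorem 1 from Theorem 2.** We use the standard map from reversible chains to Hamiltonians [14]. Put
$$S_\alpha(\sigma,\sigma')=\sqrt{P_\alpha(\sigma,\sigma')P_\alpha(\sigma',\sigma)},\qquad H=\sum_\alpha(1-S_\alpha)+\sum_a\mathbf 1[f_a=0].$$
Each $S_\alpha$ acts on the variables of $P_\alpha$, and $\|S_\alpha\|\le1$ by Cauchy–Schwarz. Hence $H$ is stoquastic of degree $2k$.

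By detailed balance, $H$ has no entries between the support of $\mu$ and its complement. On the complement, $H\ge1$. On the support, $H$ is similar to $\sum_\alpha(1-P_\alpha)$ through the diagonal matrix $\sqrt\mu$. Its ground state is therefore $\sqrt\mu$, with gap at least $\min(1,1/\tau)$, and Theorem 2(a) applies. ∎

Theorem 2 also separates two kinds of adiabatic sampler. Turning on the gates that prepare $|Q\rangle$ continuously gives a bounded-degree path of gap 1 from a product state to $|Q\rangle$. Any bounded-degree stoquastic path whose final ground state yields $Q$ to constant error, in the computational basis, has minimum gap below $n^{-1/2+\varepsilon}$.

The proof of Theorem 2 is given in the Supplementary Material. It has four steps.

**Step 1:** We construct $Q$ so that each sample determines phases $\phi_1,\dots,\phi_m\in\mathbb Z_4$, none of which ever equals 2. Modulo 2, these phases form the syndrome of $N$ uniformly random setting bits under a sparse code, where $N$ is almost linear in $n$.

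**Step 2:** A gap $\gamma$ forces each fluctuating setting to be flipped by a local move of weight $\Omega(\gamma)$. We select many well-separated moves. Using the code, we find about $\log_2m$ phases such that every nontrivial combination of them is changed by a sizeable part of these moves.

**Step 3:** The gap also bounds the fluctuations of the total weight of the selected moves. In the stoquastic case, up to small factors, this weight has mean $N\gamma$ and variance $N$. It is therefore concentrated once $\gamma\gg N^{-1/2}$.

**Step 4:** Non-negativity and concentration make the selected phases nearly uniform. One of them then equals 2 with high probability.

The threshold in Step 3 cannot be improved by any choice of shallow QGM.

**Theorem 3.** *For every shallow QGM on $n$ qubits and every $\eta\in(0,1/2]$, there is a factor graph of constant degree whose visible marginal is within total variation distance $\eta$ of $Q$, and whose Gibbs sampler has relaxation time at most $\eta^{-1}\sqrt n\,(\log n)^{O(1)}$. Its hidden variables have exponentially large alphabets.*

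The factor graph of Theorem 3 is not an efficient model, but it lies in the class covered by Theorem 1. So the exponent $1/2$ is optimal in Theorems 1 and 2(a).

These results concern equilibrium models. Our distribution has a simple classical sampler that computes global parities, and we claim no lower bound against general classical algorithms. We do not know whether the exponent $1/3$ in Theorem 2(b) is optimal, or whether Theorem 3 holds with binary hidden variables.

In summary, a constant-depth QGM with a constant gap generates a distribution that rapidly relaxing bounded-degree factor graphs of any size miss almost completely. Gapped non-negative ground states of bounded degree miss it as well. Ref. [1] attributed the power of QGMs to the interference of amplitudes. For gapped models, the theorems above make this attribution an unconditional and quantitative statement.

---

# Supplementary Material

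We first construct the QGM. We then extract local moves from an arbitrary gapped non-negative ground state, and prove Theorems 2 and 3.

## I. Construction of the state $|Q\rangle$

Fix $p=\lceil6/\varepsilon\rceil$ and $d=4(p+1)$. For a large integer $m$, put $L=m^{p-3}$ and $N=m^p$. The $N$ *settings* are the pairs $u=(s,r)$ with $s\in[L]$ and $r\in[m^3]$. We need a sparse code of the kind introduced by Gallager [15].

**Lemma 1.** *There are vectors $c_u\in\mathbb F_2^m$ of weight at most $d$ such that $\sum_{u\in B}c_u\neq0$ for every nonempty set $B$ of at most $\sqrt m/d$ settings.*

*Proof.* Let each $c_u$ be the sum of $d$ independent uniformly random unit vectors. If $i$ of the $c_u$ sum to zero, the $di$ draws can be split into equal pairs. For $di\le\sqrt m$, this has probability at most $(di/m)^{di/2}\le m^{-di/4}$. A union bound gives failure probability at most $\sum_{i\ge1}N^im^{-di/4}=\sum_{i\ge1}m^{-i}<1$. ∎

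Write $j\in c_u$ when the $j$-th coordinate of $c_u$ is 1. In the lattice $[Lm]\times[m+m^3]$, with coordinates $(X,Y)$, we draw $m$ trees. The tree $\mathcal T_j$ is rooted at $(1,j)$ and has three parts:

- a *spine*, which is the row $Y=j$;
- for each $s\in[L]$, the vertical line $X=(s-1)m+j$ from the spine to the top of the lattice;
- for each $u=(s,r)$ with $j\in c_u$, the segment of row $Y=m+r$ from that line to $X=sm$. Its last vertex is called $w(u,j)$.

Different trees have distinct vertices and edges, even where their drawings overlap.

Let $\mathsf H$ be the Hadamard gate, let $\omega=e^{i\pi/4}$, and let $\mathsf T={\rm diag}(1,\omega)$. The table lists the qubits and all edges of $G$.

| Qubit | Joined in $G$ to | Matrix | Outcome |
|---|---|---|---|
| setting $u$ | its couplers | $1$ | $x_u$ |
| tree vertex $w$ | its tree edges, and its coupler if any | $\mathsf{HT}$ if $w$ is some $w(u,j)$, otherwise $\mathsf H$ | $y_w$ |
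| tree edge $e$ | its two endpoints | $\mathsf H$ | $g_e$ |
| coupler $(u,j)$, for $j\in c_u$ | $u$ and $w(u,j)$ | $\mathsf{HT^\dagger H}$ | $t_{u,j}$ |

The setting $(s,r)$ and its couplers are placed at $(sm,m+r)$. Each lattice site then holds $O(d)$ qubits, $G$ has degree at most $d$, and its edges join equal or neighboring sites.

The vertices and edges of the spines carry at most $2Lm^2=2N/m$ *spine qubits*. Every other qubit is assigned to the *strip* $s$ for which $(s-1)m<X\le sm$. Each strip has $\Theta(m^4)$ qubits, so
$$n=\Theta(mN)=\Theta(m^{p+1}).$$

Let $z_{u,j}$ be the parity of the outcomes $g_e$ on the path from the root of $\mathcal T_j$ to $w(u,j)$. Define
$$\phi_j=\sum_{u:\,j\in c_u}\Big[(-1)^{z_{u,j}}x_u+2t_{u,j}\Big]+2\sum_{w\in\mathcal T_j}y_w\pmod4. \tag{S1}$$

**Lemma 2.** *The distribution of this QGM is*
$$Q=2^{-n}\prod_{j=1}^m\big(1+\cos(\pi\phi_j/2)\big).$$
*In particular, the $x_u$ are independent and uniform, and no $\phi_j$ equals 2 on the support of $Q$.*

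*Proof.* Expand $|G\rangle$ in the basis values $x_u$ of the settings and $z_w$ of the tree vertices. The qubit of an edge $e=ww'$ is then in the state $\mathsf H|z_w\oplus z_{w'}\rangle$, so its outcome is $g_e=z_w\oplus z_{w'}$.

A coupler, together with the gate $\mathsf T$ on its vertex, contributes an amplitude proportional to
$$\omega^{z-(x\oplus z)}(-1)^{t(x\oplus z)}=\omega^{-x}(-1)^{tx}\cdot i^{xz}(-1)^{tz}.$$
Up to a constant and a phase, the amplitude of an outcome is therefore
$$\prod_j\ \sum_z\ \prod_{w\in\mathcal T_j}(-1)^{y_wz_w}\prod_{u:\,j\in c_u}i^{(x_u+2t_{u,j})z_{w(u,j)}},$$
where $z$ runs over the assignments on $\mathcal T_j$ consistent with $g$.

There are two such assignments: the one that vanishes at the root, and its complement. The ratio of their terms is $i^{\phi_j}$. Hence $Q\propto\prod_j|1+i^{\phi_j}|^2$. Flipping one $y_w$ in $\mathcal T_j$ adds 2 to $\phi_j$ and changes no other phase. So the product in the lemma averages to 1 over $y$, which gives the normalization and the law of $x$. ∎

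We will use two further properties of $\phi=(\phi_1,\dots,\phi_m)$, both immediate from (S1):

**(P1)** $\phi\bmod2=\sum_ux_uc_u$.

**(P2)** When the outcomes of the spine qubits are fixed, $\phi$ is a sum of functions that each depend on one strip only.

## II. Local moves in a non-negative ground state

Let $H$ be as in Theorem 2, with ground energy $E$ and normalized ground state $\psi$. We have $\psi\ge0$ in both cases: for stoquastic $H$, taking absolute values of the amplitudes does not raise the energy. Write $\langle O\rangle=\langle\psi|O|\psi\rangle$.

Set $\gamma=n^{-1/2+\varepsilon}$ in case (a) and $\gamma=n^{-1/3+\varepsilon}$ in case (b). Since $(p+1)\varepsilon>6$, for large $m$ we have
$$N\gamma^2\ge m^{10}\ \text{ in case (a)},\qquad N\gamma^3\ge m^{10}\ \text{ in case (b)}. \tag{S2}$$

We write $X\lesssim Y$ for $X\le C(k\ln n)^CY$, where $C$ depends only on $\varepsilon$. Only finitely many such estimates are used. We may therefore choose $\delta$ so small that $k$ and every suppressed factor are $o(\sqrt m)$. No estimate depends on the number or the dimensions of the hidden sites.

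For every Hermitian $O$, the gap gives
$$\gamma\,{\rm Var}(O)\le\langle O(H-E)O\rangle=\tfrac12\langle[O,[H,O]]\rangle. \tag{S3}$$
If $O$ is diagonal, the $(\sigma,\sigma')$ entry of $[O,[h,O]]$ is $-(O(\sigma)-O(\sigma'))^2h(\sigma,\sigma')$.

Call a setting $u$ *frozen* if one value of $x_u$ has probability greater than $9/10$ under $P$.

**Lemma 3.** *If at least $N/2$ settings are frozen, there is an event $\mathcal X$ with $Q(\mathcal X)\le e^{-N/16}$ and $P(\mathcal X)\ge1-1/m$.*

*Proof.* Let there be $N_0$ frozen settings, and let $W$ count those that differ from their likely value. Then $\langle W\rangle\le N_0/10$. At most $kN$ terms change $W$, each by at most $k$, so (S3) gives ${\rm Var}(W)\le k^4N/\gamma$.

Let $\mathcal X=\{W<N_0/4\}$. Chebyshev's inequality gives $1-P(\mathcal X)\lesssim1/(N\gamma)\le m^{-10}$. Under $Q$ the settings are uniform, so Hoeffding's inequality gives $Q(\mathcal X)\le e^{-N_0/8}$. ∎

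For a setting $u$, let $S_u$ be the union of the supports of the terms acting on $x_u$. Then $|S_u|\le k^2$, and each site lies in at most $k^2$ of the sets $S_u$.

Let $R_u$ be the part of $\sum_\alpha|h_\alpha|$ consisting of the entries that flip $x_u$. It is symmetric, entrywise non-negative and supported on $S_u$, with $\|R_u\|\le k^2$. Put $Z_u=(-1)^{x_u}$. If $u$ is not frozen, then ${\rm Var}(Z_u)\ge0.36$, and (S3) with $\psi\ge0$ gives
$$\rho_u:=\langle R_u\rangle\ \ge\ \tfrac\gamma2{\rm Var}(Z_u)\ \ge\ \gamma/6. \tag{S4}$$

The *type* of a nonzero entry of $R_u$ is $\xi=\sum c_{u'}$, summed over the settings $u'$ that the entry flips. Split $R_u=\sum_\xi R_{u,\xi}$ according to type. Each $R_{u,\xi}$ is symmetric, entrywise non-negative and supported on $S_u$. By (P1), its entries change $\phi\bmod2$ by $\xi$.

**Lemma 4.** *Suppose that fewer than $N/2$ settings are frozen. Then there is a set $I$ of $N'\gtrsim N/m^4$ unfrozen settings such that no term of $H$ meets two of the sets $S_u$, $u\in I$. There is also a set $J\subset[m]$ of size $\lfloor\log_2m\rfloor$ such that, for each nonzero $\ell\in\mathbb Z_4^J$, the diagonal unitary $U=i^{\ell\cdot\phi}$ has the following properties.*

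*(i) For each fixed configuration outside $\bigcup_{u\in I}S_u$, $U$ is a tensor product of diagonal unitaries $U_u$ on the sets $S_u$.*

*(ii) There is a set $\Xi$ of types such that every nonzero entry of*
$$A_u=\frac{\gamma}{6\rho_u}\sum_{\xi\in\Xi}R_{u,\xi}\qquad(u\in I)$$
*multiplies the value of $U$ by $i$, $-i$ or $-1$.*

*(iii) The operator $A=\sum_{u\in I}A_u$ has mean $a:=\langle A\rangle\ge\gamma N'/(12m)$.*

*Proof.* Discard the unfrozen settings $u$ for which $S_u$ contains a spine qubit. There are at most $2k^2N/m\le N/4$ of them. Say that two remaining settings *conflict* if their sets contain qubits of a common strip, or if one term meets both sets. Each setting has $\lesssim m^4$ conflicts, so a greedy choice gives a conflict-free set $I$ of the stated size. Its sets $S_u$ are disjoint. Each strip meets at most one of them, so (P2) gives (i).

Define a probability distribution on types by
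$$\pi(\xi)=\frac1{N'}\sum_{u\in I}\frac{\langle R_{u,\xi}\rangle}{\rho_u}.$$
Entries of $R_u$ and $R_{u'}$, for distinct $u,u'\in I$, flip disjoint nonempty sets of at most $k$ settings each. By Lemma 1 their types differ. Hence $\pi(\xi)\le1/N'$ for all $\xi$.

For $\chi\in\mathbb F_2^m$, put $q(\chi)=\pi\{\xi:\chi\cdot\xi=1\}$. Let $J_0\subset[m]$ be maximal subject to $q(\chi)\ge1/(2m)$ for every nonzero $\chi$ supported in $J_0$. For each $j\notin J_0$, maximality gives a vector $\chi_j$ that is supported in $J_0\cup\{j\}$, has $j$-th coordinate 1, and satisfies $q(\chi_j)<1/(2m)$.

With $\pi$-probability at least $1/2$, all the equations $\chi_j\cdot\xi=0$ hold. They determine $\xi$ from its coordinates in $J_0$, so they have $2^{|J_0|}$ solutions. Therefore $2^{|J_0|}\ge N'/2\ge m$. Let $J$ be a subset of $J_0$ of the required size.

Given $\ell$, take $\chi=\ell\bmod2$ if this is nonzero, and $\chi=\ell/2$ otherwise. Let $\Xi=\{\xi:\chi\cdot\xi=1\}$. An entry with type in $\Xi$ changes $\ell\cdot\phi$ by an odd number in the first case and by 2 in the second. This proves (ii). Finally, $a=\gamma N'q(\chi)/6$, which proves (iii). ∎

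By (S4) we have $0\le A_u\le R_u$ entrywise, and so $\|A_u\|\le k^2$. The $A_u$ commute, because their supports are disjoint. Part (iii) gives
$$\frac{N'}{a^2}\ \lesssim\ \frac{m^6}{N\gamma^2}. \tag{S5}$$

## III. Proof of Theorem 2

We show that $|\langle U\rangle|\lesssim m^{-2}$ for each $U$ in Lemma 4. For stoquastic $H$ we first need a variance bound that loses no power of $\gamma$. It uses the fact that a local operator creates very little high-energy weight, as in Ref. [16].

**Lemma 5.** *In case (a), ${\rm Var}(A)\lesssim N'$.*

*Proof.* Let $O$ be Hermitian, act on at most $k^2$ sites and have norm at most $k^2$. Put $\nu_i=\langle O(H-E)^iO\rangle$. We claim that
$$\nu_{i+1}\lesssim\nu_i+n^{-2}\qquad(i=0,1). \tag{S6}$$

We have $(H-E)^rO\psi={\rm ad}_H^r(O)\psi$. After $l$ nested commutators with terms of $H$, the support has at most $k^2+lk$ sites and meets at most $k^3(l+1)$ terms. Each commutator multiplies the norm by at most $2k$. Thus $\|{\rm ad}_H^r(O)\|\le k^2(2k^4)^rr!$, and $\nu_{2r}\le k^4(2k^4r)^{2r}$.

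Take $r=\lceil\ln n\rceil$ and $\Lambda=2ek^4r$. Splitting the spectrum of $H-E$ at $\Lambda$ gives
$$\nu_{i+1}\le\Lambda\nu_i+\Lambda^{2-2r}\nu_{2r}\le\Lambda\nu_i+\Lambda^2k^4n^{-2},$$
which proves (S6).

Since $H$ is stoquastic, $Z_uHZ_u=H+2R_u$. Hence $(H-E)Z_u\psi=2Z_uR_u\psi$. For $O=Z_u$ this gives $\nu_1=2\rho_u$ and $\nu_2=4\|R_u\psi\|^2$. By (S6) and (S4), $\|R_u\psi\|^2\lesssim\rho_u$.

Entrywise we have $0\le A_u\psi\le\frac{\gamma}{6\rho_u}R_u\psi$, so
$$\|A_u\psi\|^2\lesssim\gamma^2/\rho_u\lesssim\gamma.$$
Applying (S6) to $O=A_u$ now gives $\langle A_u(H-E)A_u\rangle\lesssim\gamma$.

No term meets two of the sets $S_u$, so $[A_{u'},[H,A_u]]=0$ for $u\ne u'$. Therefore (S3) gives
$$\gamma\,{\rm Var}(A)\le\sum_{u\in I}\langle A_u(H-E)A_u\rangle\lesssim N'\gamma.\qquad∎$$

**Lemma 6.** *In case (a), $|\langle U\rangle|\lesssim m^{-2}$.*

*Proof.* Write
$$H-E=D-\sum_{u\in I}A_u-\sum_\alpha B_\alpha .$$
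Here $D$ is diagonal, and $B_\alpha$ is the off-diagonal part of $-h_\alpha$ minus the contribution of that term to $A$. Each term contributes to at most one $A_u$, with coefficient at most 1. So $B_\alpha$ is symmetric, entrywise non-negative and supported within the support of $h_\alpha$. We call the operators $A_u$ and $B_\alpha$ *labels*.

Put $\beta=m^2/a$. By (S2) and (S5),
$$\beta^2N'\lesssim1. \tag{S7}$$

Expand $1=\langle e^{-2\beta(H-E)}\rangle$ in a Dyson series around $D$. This defines a probability measure on piecewise constant paths $\sigma(t)$, $t\in[-\beta,\beta]$, with labelled jumps. A path that visits $\sigma_0,\dots,\sigma_r$, with labels $X_1,\dots,X_r$ at times $t_1<\dots<t_r$, has density
$$\psi(\sigma_0)\,\psi(\sigma_r)\prod_{l=1}^rX_l(\sigma_{l-1},\sigma_l)\ \exp\Big(-\int_{-\beta}^{\beta}D(\sigma(t))\,dt\Big). \tag{S8}$$

Cutting the series at one or two times, and using $e^{-t(H-E)}\psi=\psi$, gives three identities:

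- The configuration $\sigma(0)$ has law $\psi^2$.
- The expected number of jumps labelled $X$ is $2\beta\langle X\rangle$.
- The expected number of ordered pairs of distinct jumps labelled $X$ and $Y$ is $\iint\langle Xe^{-|t-t'|(H-E)}Y\rangle\,dt\,dt'$.

The last expression is at most $4\beta^2\|X\psi\|\|Y\psi\|$. These formulas extend linearly to sums of labels.

Let $\mathcal N$ be the number of jumps with a label of the form $A_u$. Then $\mathbb E\,\mathcal N=2m^2$. By Lemma 5 and (S7),
$${\rm Var}\,\mathcal N\le2m^2+4\beta^2\,{\rm Var}(A)\lesssim m^2 .$$
So $\Pr[\mathcal N<m^2]\lesssim m^{-2}$.

Call a jump labelled $A_u$ *isolated* if no other jump of the path is labelled $A_u$, or labelled $B_\alpha$ with $h_\alpha$ meeting $S_u$. By the pair formula, the expected number of non-isolated jumps among the $\mathcal N$ is $\lesssim\beta^2N'\lesssim1$. By Markov's inequality, there are at least $m^2/2$ isolated jumps, except with probability $\lesssim m^{-2}$.

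Now condition on $\sigma(-\beta)$, on the label and local transition of every jump, and on the times of all jumps except the isolated ones. The time $t_u$ of an isolated jump can be moved freely in $(-\beta,\beta)$, because no other jump reads or changes $S_u$. Moving it changes only the exponential factor in (S8).

Each term of $D$ meets at most one $S_u$, so this factor is a product of functions of the individual $t_u$. At most $k^3$ terms meet $S_u$, so each of these functions varies by a factor of at most $e^{4k^4\beta}=1+o(1)$. The times $t_u$ are thus conditionally independent, and each is negative with a probability $p_u\in[1/3,2/3]$.

By Lemma 4(i) and (ii),
$$U(\sigma(0))=U_*\prod_{u:\,t_u<0}\zeta_u ,$$
where the phase $U_*$ and the numbers $\zeta_u\in\{i,-i,-1\}$ are fixed by the conditioning. Moreover, $|1-p_u+p_u\zeta_u|\le\sqrt5/3<3/4$. Averaging gives $|\langle U\rangle|\lesssim(3/4)^{m^2/2}+m^{-2}$. ∎

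Without stoquasticity this path measure is unavailable. We replace it by a non-negative filter. The concentration bound below follows the iteration of Aida and Stroock [17]; see Ref. [18] for related bounds on gapped ground states.

**Lemma 7.** *In case (b), $|\langle U\rangle|\lesssim m^{-2}$.*

*Proof.* Put $V=k^8N'/\gamma$ and $\mathcal Z(\lambda)=\langle e^{\lambda(A-a)}\rangle$. We first show that
$$1\le\mathcal Z(\lambda)\le e^{4\lambda^2V}\qquad\text{whenever }\lambda^2V\le1/2. \tag{S9}$$
The lower bound is Jensen's inequality. For the upper bound, apply (S3) to $O=e^{\lambda(A-a)/2}$:
$$\gamma\big(\mathcal Z(\lambda)-\mathcal Z(\lambda/2)^2\big)\le\sum_\alpha\Big\langle O\Big[h_\alpha-\tfrac12\big(Oh_\alpha O^{-1}+O^{-1}h_\alpha O\big)\Big]O\Big\rangle .$$

Only the terms that meet some $S_u$ contribute, and there are at most $k^3N'$ of them. Each meets a single $S_u$, so its bracket has norm at most $k(\cosh(\lambda k^2)-1)\le k^5\lambda^2$. Hence $(1-\lambda^2V)\mathcal Z(\lambda)\le\mathcal Z(\lambda/2)^2$, and so
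$$\ln\mathcal Z(\lambda)\le2\lambda^2V+2\ln\mathcal Z(\lambda/2).$$
Iterating, and using $2^r\ln\mathcal Z(2^{-r}\lambda)\to0$, proves (S9).

Take $\theta=4(\ln m)/a$. By (S2) and (S5), $\theta^2V\lesssim m^{-4}$. In particular, $\theta\|A_u\|=o(1)$. Let
$$F=\prod_{u\in I}(1+\theta A_u),\qquad\psi'=e^{-\theta a}F\psi .$$
Then $F=e^{\theta A}e^Y$, where $Y$ commutes with $A$ and $\|Y\|\le\theta^2k^4N'\le\theta^2V$. By (S9),
$$\|(e^{\theta(A-a)}-1)\psi\|^2=\mathcal Z(2\theta)-2\mathcal Z(\theta)+1=O(\theta^2V).$$
It follows that $\|\psi'-\psi\|\lesssim m^{-2}$.

Fix the configuration outside the sets $S_u$. By Lemma 4(i), $FUF$ is then the tensor product of the operators
$$U_u+\theta(A_uU_u+U_uA_u)+\theta^2A_uU_uA_u .$$
The entries of $A_uU_u+U_uA_u$ are $A_u(\sigma,\sigma')\big(U_u(\sigma)+U_u(\sigma')\big)$. By Lemma 4(ii), they have modulus at most $\sqrt2A_u(\sigma,\sigma')$. Therefore, entrywise,
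$$|FUF|\le\prod_{u\in I}\big(1+\sqrt2\,\theta A_u+\theta^2A_u^2\big).$$

Since $\psi\ge0$, this inequality passes to expectation values. The $A_u$ commute, and $0<1+\sqrt2y+y^2\le e^{\sqrt2y+y^2}$ for all real $y$. Hence
$$|\langle\psi'|U|\psi'\rangle|\le e^{-(2-\sqrt2)\theta a}\,e^{\theta^2V}\mathcal Z(\sqrt2\,\theta)=O(m^{-2}),$$
because $4(2-\sqrt2)>2$. Replacing $\psi'$ by $\psi$ costs $\lesssim m^{-2}$. ∎

We can now finish the proof of Theorem 2.

*Proof.* Suppose that fewer than $N/2$ settings are frozen. By Lemmas 6 and 7, $|\langle i^{\ell\cdot\phi}\rangle|\le1/m$ for every nonzero $\ell\in\mathbb Z_4^J$.

The indicator of $\phi_j\ne2$ has constant Fourier coefficient $3/4$, and three other coefficients of modulus $1/4$. Expanding the product of these indicators over $J$, and using $2^{|J|}\le m$, gives
$$P({\rm supp}\,Q)\le(3/4)^{|J|}+\frac{(3/2)^{|J|}}m\le2(3/4)^{|J|}\le3m^{-2/5}.$$

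If at least $N/2$ settings are frozen, Lemma 3 applies. In either case there is an event $\mathcal X_P$, possibly empty, such that
$$Q(\mathcal X_P)\le e^{-N/16},\qquad P({\rm supp}\,Q\setminus\mathcal X_P)\le3m^{-2/5}.$$

Now consider a mixture of at most $\exp(n^{1-\varepsilon})$ such distributions, which includes the case of a single one. Remove from ${\rm supp}\,Q$ the events $\mathcal X_P$ of all the components. Since $n^{1-\varepsilon}=o(N)$, the remaining event has $Q$-probability at least $1-e^{-N/32}$. Its probability under the mixture is at most $3m^{-2/5}$. As $m=\Theta(n^{1/(p+1)})$, Eq. (1) follows for sufficiently small $\delta$. ∎

## IV. Proof of Theorem 3

The model stores a sample of $Q$ in one hidden variable and copies it to the visible variables through a tree. For a fraction $\eta$ of the time it may release about $\sqrt n$ coordinates and resample them. Notation in this section is independent of Sections I–III. We take $n\ge16$.

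Let $C_i$ consist of qubit $i$ and its neighbors in $G$, with $|C_i|\le\Delta=O(1)$. Let $\Pi_i$ be the projector onto the $+1$ eigenspace of the $i$-th rotated stabilizer. The $\Pi_i$ commute, $\Pi_i$ is supported on $C_i$, and $\prod_i\Pi_i=|Q\rangle\langle Q|$.

Put $J=\lfloor n^{1/4}\rfloor$ and $\lambda_j=j^2/n$ for $0\le j\le J$. Define a prior by $\pi(\lambda_0)=1-\eta$ and $\pi(\lambda_j)=\eta/J$ for $j\ge1$.

Take a rooted tree in which each node has at most two children and all $n$ leaves have depth $b=\lceil\log_2n\rceil$. Each node is one variable of the factor graph:

- The root holds a triple $(\lambda,v,T)$, with $\lambda\in\{\lambda_0,\dots,\lambda_J\}$, $v\in\{0,1\}^n$ and $T\subset[n]$. Put $S=\bigcup_{i\in T}C_i$. The root's *symbol* for coordinate $i$ is $\perp$ if $i\in S$, and $v_i$ otherwise.
- Every other internal node holds a symbol in $\{0,1,\perp\}$ for each leaf below it.
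- Leaf $i$ holds the $i$-th visible bit.

On each tree edge, a 0/1 factor requires every symbol of the child to equal the corresponding symbol of the parent, unless the parent's symbol is $\perp$. The root has the additional factor
$$\pi(\lambda)\,Q(v)\,\lambda^{|T|}(1-\lambda)^{n-|T|}\,(2b)^{-|S|}.$$

Call the $b$ symbols for coordinate $i$ below the root *wire $i$*. If $i\notin S$, the wire carries $v_i$ throughout. If $i\in S$, it has $2b$ allowed states, namely $l$ symbols $\perp$ followed by $b-l$ equal bits, for $0\le l<b$. These states form a path under changes of one symbol.

Summing over the wires cancels the factor $(2b)^{-|S|}$. So $v\sim Q$ is independent of $(\lambda,T)$, and $\lambda\sim\pi$. Given $\lambda$, the set $T$ contains each $i$ independently with probability $\lambda$. When $\lambda=0$ the visible string is $v$, so the visible marginal is within $\eta$ of $Q$.

The Dirichlet form of the Gibbs sampler is
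$$\mathcal E(f)=\sum_{\text{nodes }y}\mathbb E\,{\rm Var}(f\mid\text{all nodes except }y).$$
The relaxation time is the least $\tau$ such that ${\rm Var}f\le\tau\,\mathcal E(f)$ for all $f$.

**Lemma 8.** *There is $\kappa=(\log n)^{O(1)}$, with $\kappa\ge1$, such that $\mathbb E\,{\rm Var}(f\mid\lambda,v)\le\kappa\,\mathcal E(f)$ for all $f$.*

*Proof.* Color $[n]$ with $O(1)$ colors so that the sets $C_i$ of each color are disjoint. Fix a color $c$. Condition on $\lambda$, on $v$, and on the part $T_{-c}$ of $T$ outside that color. If $\lambda=0$, nothing remains random.

Otherwise the system is a product of independent components. For each $i$ of color $c$, one component consists of the bit $[i\in T]$ and the wires in $C_i$. Each remaining wire is a component by itself. A component has at most $K=2(2b)^\Delta$ states.

Within a component, the states with a given value of the bit are equally likely and are connected by changes of one symbol. The two classes are joined by changing the bit while all wires carry $v$. So any two states are joined by a path of at most $K$ steps, along which the probability never drops below the smaller of the endpoint probabilities.

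Let $P_{\iota,y}$ be the projection that resamples the coordinates of component $\iota$ stored at node $y$. Under $\sum_y(1-P_{\iota,y})$, each step has conductance at least $3^{-\Delta}$ times the smaller probability of its two ends. Applying Cauchy–Schwarz along the paths, and summing over the at most $K^2$ pairs of states, shows that this operator has gap at least $1/\kappa_0$ on the component, where $\kappa_0=O(K^3)$.

Now let $P_y=\prod_\iota P_{\iota,y}$. Decompose the function space into tensor products in which each component carries either the constants or the mean-zero functions. All these projections preserve each summand. On a nonconstant summand, choose a component $\iota$ that carries mean-zero functions. There,
$$\sum_y(1-P_y)\ge\sum_y(1-P_{\iota,y})\ge1/\kappa_0 .$$
The Gibbs update at $y$ resamples at least the coordinates that $P_y$ resamples. Hence $\mathbb E\,{\rm Var}(f\mid\lambda,v,T_{-c})\le\kappa_0\,\mathcal E(f)$.

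Given $(\lambda,v)$, the color classes of $T$ are independent. The Efron–Stein inequality [19] bounds the variance of a function of independent variables by the sum of its expected variances in each variable. Applying it to $\mathbb E[f\mid\lambda,v,T]$ gives
$$\mathbb E\,{\rm Var}(f\mid\lambda,v)\le\mathbb E\,{\rm Var}(f\mid\lambda,v,T)+\sum_c\mathbb E\,{\rm Var}(f\mid\lambda,v,T_{-c})\le O(\kappa_0)\,\mathcal E(f).\qquad∎$$

**Lemma 9.** *(i) For every function $F(\lambda)$, ${\rm Var}\,F\le128\sqrt n\ \mathbb E\,{\rm Var}(F\mid T)$.*

*(ii) For fixed $\lambda$ and every function $F(v)$, $\lambda\,{\rm Var}\,F\le\mathbb E\,{\rm Var}(F\mid T,v_{S^c})$.*

*Proof.* (i) Let $p_j$ be the law of $T$ given $\lambda_j$. We have $\sqrt{\lambda_{j+1}}-\sqrt{\lambda_j}=n^{-1/2}$ and $\lambda_J\le1/2$. Hence $\sum_T\sqrt{p_jp_{j+1}}\ge(1-1/n)^n\ge1/4$. By Cauchy–Schwarz, $\sum_T\min(p_j,p_{j+1})\ge1/32$.

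Put $\Sigma=\sum_{j<J}(F(\lambda_{j+1})-F(\lambda_j))^2$. Every value of $\lambda$ has prior weight at least $\eta/J$. Grouping adjacent values, and using $(x-c)^2+(y-c)^2\ge(x-y)^2/2$, gives
$$\mathbb E\,{\rm Var}(F\mid T)\ge\frac{\eta}{4J}\cdot\frac{\Sigma}{32}.$$
On the other hand, ${\rm Var}\,F\le\mathbb E(F-F(0))^2\le\eta J\Sigma$. Since $J^2\le\sqrt n$, part (i) follows.

(ii) Assume that $F$ has mean zero. The map $F\mapsto F|Q\rangle$ is an isometry from $L^2(Q)$, and $F|Q\rangle$ is orthogonal to $|Q\rangle$. Functions of $v_{S^c}$ are mapped into the range of $\Pi_T=\prod_{i\in T}\Pi_i$, because they commute with $\Pi_T$. So, for fixed $T$,
$$\|\mathbb E[F\mid v_{S^c}]\|^2\le\|\Pi_TF|Q\rangle\|^2 .$$
The average of $\Pi_T$ over $T$ is $\prod_i(1-\lambda+\lambda\Pi_i)$. This operator is at most $1-\lambda$ on the orthogonal complement of $|Q\rangle$, which proves (ii). ∎

We now combine the two lemmas to prove Theorem 3.

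*Proof.* Put $g=\mathbb E[f\mid\lambda,v]$ and $\bar g=\mathbb E[f\mid v]$. By Lemma 8, $\|f-g\|^2\le\kappa\mathcal E(f)$. The root update gives $\mathbb E\,{\rm Var}(f\mid\text{wires})\le\mathcal E(f)$. Therefore $\mathbb E\,{\rm Var}(g\mid\text{wires})\le4\kappa\mathcal E(f)$.

Further conditioning can only reduce this quantity. Given $(v,T)$, the wires are independent of $\lambda$. Given $(\lambda,T)$, they reveal $v_{S^c}$ and nothing else about $v$. Hence
$$\mathbb E\,{\rm Var}(g\mid v,T)\le4\kappa\mathcal E(f),\qquad\mathbb E\,{\rm Var}(g\mid\lambda,T,v_{S^c})\le4\kappa\mathcal E(f).$$
Lemma 9 turns these into
$$\|g-\bar g\|^2\le512\sqrt n\,\kappa\mathcal E(f),\qquad\mathbb E\big[\lambda\,{\rm Var}(g\mid\lambda)\big]\le4\kappa\mathcal E(f).$$

Since $v$ is independent of $\lambda$, every value of $\lambda$ satisfies
$${\rm Var}\,\bar g\le2\,{\rm Var}(g\mid\lambda)+2\,\mathbb E[(g-\bar g)^2\mid\lambda].$$
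The values $\lambda_j$ with $j\ge J/2$ have total probability at least $\eta/2$, and each is at least $1/(16\sqrt n)$. Averaging over them gives ${\rm Var}\,\bar g\le O(\eta^{-1}\sqrt n\,\kappa)\,\mathcal E(f)$. Finally,
$${\rm Var}f=\|f-g\|^2+\|g-\bar g\|^2+{\rm Var}\,\bar g\le O(\eta^{-1}\sqrt n\,\kappa)\,\mathcal E(f).\qquad∎$$
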